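\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\QQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf Empirical Bayes Estimation of a Location Parameter:\\ the Fastest Possible Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the posterior mean $t(y)$ of a location parameter can be estimated when the prior is unknown and the error density is as favorable as possible. The answer depends on the tails of the error. The minimax posterior risk is at least $c\,k_n^2/n$, where $k_n$ is the largest integer $k\le\sqrt{\log n}$ for which the $k$-th absolute moment of the error is at most $n$. This bound requires no condition on the characteristic function. Among errors with tails bounded by $\exp\{-c(\log x)^\gamma\}$, $\gamma>1$, the best rate is exactly $n^{-1}(\log n)^{\min(1,\,2-2/\gamma)}$, with an elbow at lognormal tails. The rate $n^{-1}$ is attainable with any finite number of moments, but never with all of them. For symmetric light-tailed errors with a monotone characteristic function, we obtain the asymptotic lower bound $|t(y)-y|\log n/(\pi n p(y))$, where $p$ is the marginal density. Its constant cannot be improved.
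\end{abstract}

\section{Introduction}

Empirical Bayes (EB) methods apply when a decision problem recurs many times, so that past observations can stand in for an unknown prior. Their accuracy depends on the conditional distribution of the data, which is usually regarded as fixed. Here we let it vary and ask how accurate an EB estimator can possibly be.

Let $X_l=\theta_l+Z_l$, $l=1,\dots,n+1$, where all the $\theta_l$ and $Z_l$ are independent. The $\theta_l$ have an unknown distribution $G$, and the $Z_l$ are copies of a variable $Z$ with a known density $q$. \emph{Throughout, $q$ is continuous and $(1+|x|)q(x)$ is bounded.} Put
\[
p(y)=\int q(y-\theta)\,dG(\theta),\qquad S(y)=\int (y-\theta)q(y-\theta)\,dG(\theta).
\]
Given $X_{n+1}=y$, the Bayes estimator of $\theta_{n+1}$ is
\begin{equation}\label{bayes}
t(y)=y-\mu,\qquad \mu=S(y)/p(y).
\end{equation}
As in Benhaddou and Pensky (2012), we fix $y$ and judge an estimator based on $X_1,\dots,X_n$ by its posterior risk $R_n(y)=\EE(\hat t(y)-t(y))^2$.

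Much of the literature concerns the prior risk, or regret, $\int R_n(y)p(y)\,dy$. Singh (1979) conjectured that it cannot be of order $n^{-1}$ in a Lebesgue exponential family, and Li, Gupta and Liese (2005) proved a lower bound of that order. Polyanskiy and Wu (2021) confirmed the conjecture for normal means and found the Poisson rate. For normal means with a bounded prior, the minimax regret is now known to be of order $n^{-1}(\log n/\log\log n)^2$ (Chen and Wu (2026); see also Kang, Polyanskiy and Teh (2026)).

Bounds for the posterior risk in location families go back to Penskaya (1995) and Pensky (1997). For normal errors, Pensky (1999) obtained the rate $n^{-1}(\log n)^{3/2}$. Pensky (2017) studied linear functionals of the prior, and Ignatiadis and Wager (2022) constructed confidence intervals for posterior means. The explicit rates known to us are derived from a prescribed decay of the characteristic function
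\[
f(\omega)=\int e^{i\omega x}q(x)\,dx .
\]
They do not say what the best rate over all error densities is, particularly when $f$ may vanish.

Our question comes from Benhaddou and Pensky (2012). They set aside the lower bound $Cn^{-1}$ as practically unattainable, and construct a wavelet estimator whose random error at resolution $m$ is $O(n^{-1}2^m(1+\gamma_m^2))$. In a location family, $\gamma_m^2$ is an average of $|f'/f|^2$ over frequencies up to about $T=2^m$. Slow decay of $f$ thus makes the denominator in \eqref{bayes} hard to estimate, and fast decay makes the numerator hard. Since
\begin{equation}\label{heur}
\int_0^T\bigl(1+|f'/f|^2\bigr)\,d\omega\ \ge\ 2\log\frac1{|f(T)|},
\end{equation}
and a small bias calls for $|f(T)|\approx n^{-1/2}$, one may guess that no location family allows a rate better than $n^{-1}\log n$.

The first objective of this paper is to decide when that guess is right. We prove it for every error with lognormal or lighter tails, whatever the zeros of $f$. For heavier tails it can fail, and we find the rates that replace it, down to $n^{-1}$. The second objective is to find the best constant in the bound $n^{-1}\log n$ for symmetric errors with monotone $f$.

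Section 2 constructs the estimators and Section 3 bounds their risk. Section 4 contains the general lower bound and the resulting optimal rates, and Section 5 treats the constant. Examples are given in Section 6, followed by a discussion in Section 7. Proofs are collected in Section 8.

\section{Construction of the EB estimators}

Write $\check F(x)=(2\pi)^{-1}\int e^{-i\omega x}F(\omega)\,d\omega$, and let $xq$ denote the function $x\mapsto xq(x)$. Fix $\underline p>0$, and let $\GG(\underline p)$ be the class of all priors with $p(y)\ge\underline p$. Following the approach of Pensky (1997), we look for approximate solutions of
\begin{equation}\label{ueq}
u_0*q=q,\qquad u_1*q=xq,
\end{equation}
and set
\begin{equation}\label{est}
\hat p=\frac1n\sum_{l=1}^n u_0(y-X_l),\quad
\hat S=\frac1n\sum_{l=1}^n u_1(y-X_l),\quad
\hat t(y)=y-\frac{\hat S}{\max(\hat p,\underline p/2)} .
\end{equation}
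We consider two kinds of error densities.

\medskip\noindent
{\bf Assumption A1.} The density $q$ is symmetric, $f$ is positive and continuously differentiable, and for some $b>0$ one has $|f'|\le bf$ and $f(\omega)\le Ce^{-b|\omega|}$.

\medskip\noindent
{\bf Assumption A2.} The density $q$ is symmetric and, for some $T\in(0,\infty]$, the function $f$ is positive and log-concave on $(-T,T)$ and vanishes elsewhere.

\medskip
Under A1, we take $T_n=(2b)^{-1}\log n$ and $u_j=\check U_j$, where
\begin{equation}\label{uA1}
U_0=\II_{[-T_n,T_n]},\qquad U_1=-i(f'/f)\,\II_{[-T_n,T_n]}.
\end{equation}

Under A2, the function $m=-f'/f$, defined with right derivatives, is nonnegative and nondecreasing on $[0,T)$. If $T<\infty$, it is not integrable, so a plain cut-off gives a large kernel. However, \eqref{ueq} does not restrict the Fourier transform of $u_1$ outside $[-T,T]$. We use this freedom to cancel the singularity by an odd reflection about $T$. Define $r_n$ by $f(T-r_n)=n^{-1/2}$, put $M(r)=m(T-\max(r,r_n))$, and take
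\begin{equation}\label{uA2}
u_0(x)=\frac{\sin Tx}{\pi x},\qquad
u_1(x)=-\frac2\pi\cos(Tx)\int_0^T M(r)\sin(rx)\,dr .
\end{equation}

\section{Upper bounds for the posterior risk}

Below, $c$ and $C$ denote positive constants that do not depend on $n$. The risk of \eqref{est} has a systematic and a random component.

\begin{lemma}\label{lem:ratio}
Let $\beta=\|u_0*q-q\|_\infty+\|u_1*q-xq\|_\infty$. Uniformly over $\GG(\underline p)$,
\[
R_n(y)\le C\beta^2+Cn^{-1}\,\EE\bigl[u_0^2(y-X_1)+u_1^2(y-X_1)\bigr].
\]
\end{lemma}

\begin{theorem}\label{th:upper}
The following bounds hold uniformly over $\GG(\underline p)$.

(i) Under A1, the kernels \eqref{uA1} give $R_n(y)\le Cn^{-1}\log n$. If $f'/f$ has bounded variation, then
\[
R_n(y)\le(1+o(1))\,\frac{b^2+\mu^2}{2\pi b\,p(y)}\,\frac{\log n}{n}.
\]

(ii) Under A2 with $T<\infty$, the kernels \eqref{uA2} give
\[
R_n(y)\le C\,\frac{1+\lambda_n^2}{n},\qquad \lambda_n=\sup_{r_n\le r\le T} r\,m(T-r).
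\]
\end{theorem}

Part (i) is a routine counterpart of the results of Golubev and Levit (1996) on analytic densities, and we include it to show that our lower bounds are sharp. In part (ii), the rate $n^{-1}$ for the band-limited denominator is classical (Ibragimov and Khas'minskii (1982)). The point is the numerator, whose cost $\lambda_n^2$ is the square of the order to which $f$ appears to vanish at $T$.

\section{Minimax lower bounds and the fastest rates}

Fix any prior $G_0$ with marginal density $p_0(y)>0$, and any $\varepsilon\in(0,1)$. Let $\GG_\varepsilon$ consist of the priors $(1-\varepsilon)G_0+\varepsilon H$, where $H$ is an arbitrary distribution, and put
\[
\Delta_n=\inf_{\hat t}\ \sup_{G\in\GG_\varepsilon}\EE(\hat t(y)-t(y))^2 .
\]
Since $\GG_\varepsilon\subset\GG((1-\varepsilon)p_0(y))$, Theorem \ref{th:upper} bounds $\Delta_n$ from above. Define
\[
k_n=\max\bigl\{k\in\{0,1,2,\dots\}:\ k\le\sqrt{\log n},\ \ \EE|Z|^k\le n\bigr\}.
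\]

\begin{theorem}\label{th:lower}
For every $q$, $G_0$, $y$ and $\varepsilon$ as above there is $c>0$ such that, for all large $n$,
\[
\Delta_n\ge c\,k_n^2/n .
\]
\end{theorem}

For $\gamma>1$, let $\QQ_\gamma$ be the set of error densities such that $\PP(|Z|>x)\le\exp\{-c(\log x)^\gamma\}$ for some $c>0$ and all large $x$. Lognormal tails correspond to $\gamma=2$. The next theorem shows that Theorem \ref{th:lower} is sharp in each of these classes.

\begin{theorem}\label{th:rates}
(i) Let $\gamma>1$. For every $q\in\QQ_\gamma$ and all large $n$,
\[
\Delta_n\ge c\,n^{-1}(\log n)^{\min(1,\,2-2/\gamma)} .
\]
For some symmetric $q\in\QQ_\gamma$, estimator \eqref{est} attains this rate uniformly over $\GG(\underline p)$.

(ii) If all moments of $Z$ are finite, then $n\Delta_n\to\infty$. For every $k\ge1$ there is an error density with $\EE|Z|^k<\infty$ and $\Delta_n\asymp n^{-1}$.

(iii) Let A2 hold and $\EE|Z|<\infty$. Then $\Delta_n=O(n^{-1})$ if and only if $T<\infty$ and $\sup_{0<r\le T}r\,m(T-r)<\infty$.
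\end{theorem}

Let us explain where the moments enter. Inequality \eqref{heur} ignores the fact that kernels can be modified freely wherever $f$ nearly vanishes, as was done in \eqref{uA2}. We first show that $|f|$ is appreciable on only $O(n\Delta_n)$ intervals, of total length $O(n\Delta_n)$. Still, $\log|f|$ must fall by a multiple of $\log n$, and the difficulty is that it might do so across the gaps between these intervals. A bound on the $k$-th moment makes $|f|^2$ locally close to a polynomial of degree less than $k$. On average over scales, the logarithm of a polynomial is almost symmetric about every point. Hence $|f|$ leaves a gap at nearly the height at which it entered.

\section{The exact constant}

When $f$ is monotone, the trade-off in \eqref{heur} gives an information bound that involves $q$ only through the marginal density and the amount of shrinkage. Let $t_0$ be the Bayes estimator under $G_0$.

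\begin{theorem}\label{th:const}
Let $q$ be symmetric, let $f$ be nonincreasing on $[0,\infty)$, and let $\log^+\EE|Z|^k=o(k^2)$ as $k\to\infty$. Then, for every $G_0$, $y$ and $\varepsilon$ as above,
\begin{equation}\label{const}
\liminf_{n\to\infty}\ \frac{n}{\log n}\,\Delta_n\ \ge\ \frac{|t_0(y)-y|}{\pi\,p_0(y)} .
\end{equation}
\end{theorem}

The moment condition holds in $\QQ_\gamma$ for every $\gamma>2$. Example \ref{ex:sech} shows that the factor $1/\pi$ cannot be increased.

\section{Examples}

\begin{example}\label{ex:sech}{\bf Hyperbolic secant distribution.} \rm
Let $q(x)=[2b\cosh(\pi x/2b)]^{-1}$, so that $f(\omega)=1/\cosh b\omega$ and $f'/f=-b\tanh b\omega$. This density belongs to every $\QQ_\gamma$, and both Theorem \ref{th:upper}(i) and Theorem \ref{th:const} apply. Suppose that $|t_0(y)-y|=b$, as happens for the point mass at $y-b$. The two constants then coincide:
\[
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac{n}{\log n}\,\Delta_n=\frac{|t_0(y)-y|}{\pi p_0(y)} .
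\]
\end{example}

\begin{example}{\bf Tails lighter than normal.} \rm
Let $q(x)\propto e^{-x^2}/(1+x^2)$. Then $f$ is proportional to the convolution of $e^{-|\omega|}$ and $e^{-\omega^2/4}$, so A1 holds with $b=1$. By Theorems \ref{th:upper} and \ref{th:lower}, $\Delta_n\asymp n^{-1}\log n$.
\end{example}

\begin{example}\label{ex:poly}{\bf Polynomial tails.} \rm
Let $q(x)\propto(\sin x/x)^{2j}$, which has finite moments of all orders below $2j-1$. Here $f$ is proportional to the density of a sum of $2j$ independent uniform variables on $[-1,1]$. It is log-concave (Pr\'ekopa (1973)), so A2 holds with $T=2j$. For $r<2$ one has $f(T-r)\propto r^{2j-1}$ and $r\,m(T-r)=2j-1$. Since $m$ is monotone, $\lambda_n$ is bounded, and $R_n(y)=O(n^{-1})$.
\end{example}

\begin{example}\label{ex:inter}{\bf Tails between polynomial and lognormal.} \rm
Let $1<\gamma\le2$, $\alpha=1/(\gamma-1)\ge1$ and $a_j=\exp(-j^\alpha)$. Consider an infinite product of the kind used by Ingham (1934),
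\[
q(x)\propto\prod_{j\ge1}\Bigl(\frac{\sin a_jx}{a_jx}\Bigr)^2 .
\]
For large $|x|$ there are at least $c(\log|x|)^{1/\alpha}$ factors with $a_j\ge|x|^{-1/2}$, and each of them is at most $1/|x|$. Hence $q\in\QQ_\gamma$.

Put $T=2\sum a_j$ and $Y=\sum 2a_j(\xi_j+\xi_j')$, where the $\xi_j,\xi_j'$ are independent and uniform on $[0,1]$. The density $d(r)$ of $Y$ is proportional to $f(T-r)$. Log-concavity is preserved by convolutions and weak limits, so A2 holds and $d$ increases on $[0,T]$.

Let $Y_j$ be the sum of the first $j$ terms, so that $0\le Y-Y_j\le4a_j$. For $16a_j\le r\le T/2$,
\[
r\,d(r)\le\PP(Y_j\le2r)\le8^{2j}\,\PP(Y_j\le r/4)\le8^{2j}\,\PP(Y\le r/2)\le8^{2j}\,r\,d(r/2).
\]
The second inequality comes from shrinking a subset of $[0,1]^{2j}$ by the factor 8. By concavity of $\log d$, for these $r$,
\[
r\,m(T-r)\le2\log\bigl(d(r)/d(r/2)\bigr)\le Cj .
\]
For $r\ge T/2$ the left side is at most $Tm(T/2)$. Further, for large $j$,
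\[
d(16a_j)\le\frac{\PP(Y\le32a_j)}{16a_j}\le\frac1{16a_j}\prod_{l\le j/2}\Bigl(\frac{16a_j}{a_l}\Bigr)^2\le\exp(-cj^{\alpha+1}).
\]
Thus $r_n\ge16a_j$ for some $j\le C(\log n)^{1/(\alpha+1)}$, and $\lambda_n\le C(\log n)^{1-1/\gamma}$. Theorem \ref{th:upper}(ii) gives $R_n(y)=O\bigl(n^{-1}(\log n)^{2-2/\gamma}\bigr)$.
\end{example}

\begin{example}\label{ex:three}{\bf A three-dimensional parameter.} \rm
In $\mathbb R^3$ the rate $n^{-1}$ is compatible with finiteness of all moments. Let $\psi(\omega)=\exp\{-(1-4|\omega|^2)^{-1/2}\}$ for $|\omega|<1/2$, let $\psi=0$ elsewhere, and take $f\propto\psi*\psi$. Then $q\propto\check\psi^2$ is a Schwartz function and $f$ is positive exactly on the open unit ball $B$.

Put $w=\II_B\log f$. Restricting the convolution integral to the ball of radius $(1-|\omega|)/4$ about $\omega/2$ shows that $|w(\omega)|\le C(1-|\omega|)^{-1/2}$ on $B$. Since $w$ is radial,
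\[
u_1(x):=x\,\check w(x)=\frac{x}{2\pi^2|x|}\int_0^1 r\,w(r)\sin(r|x|)\,dr
\]
is bounded. As $f$ is smooth and nonnegative, $|\nabla f|\le C\sqrt f$, so $fw$ is Lipschitz. Therefore $f\nabla w=\nabla(fw)-w\nabla f=\nabla f$ in the sense of distributions, that is, $u_1*q=xq$. The inverse transform $u_0$ of $\II_B$ is bounded and satisfies $u_0*q=q$. The proof of Lemma \ref{lem:ratio}, applied to each coordinate, gives $R_n(y)=O(n^{-1})$.
\end{example}

\section{Discussion}

For a scalar location parameter, the numerator and the denominator of the Bayes estimator cannot both be easy to estimate unless the error has heavy tails. With lognormal or lighter tails the combined cost is at least a factor $\log n$. With heavier tails it can be reduced to $k_n^2$ in each class $\QQ_\gamma$, and with polynomial tails it can disappear.

The results have several limits. Theorem \ref{th:lower} is sharp for the best density in each tail class, while a particular density may have a much slower rate. The constant in \eqref{const} is proved only for symmetric errors with monotone $f$. The priors used in the lower bounds place a small mass far from $y$, and we make no claim for priors confined to a fixed interval or for the prior risk. Finally, Example \ref{ex:three} shows that the multivariate problem has a different answer, which we have not determined.

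\section{Proofs}

By translation we may take $y=0$. We write $L=\log n$ and assume that $n$ is large.

\subsection{Upper bounds}

{\bf Proof of Lemma \ref{lem:ratio}.}
Let $\tilde p=\max(\hat p,\underline p/2)$. Then $|\tilde p-p(0)|\le|\hat p-p(0)|$, $|\mu|\le\|xq\|_\infty/\underline p$, and
\[
\hat S/\tilde p-\mu=\bigl[\hat S-S(0)-\mu(\tilde p-p(0))\bigr]/\tilde p .
\]
The sample means $\hat p$ and $\hat S$ have biases at most $\beta$, and the bound follows. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:upper}.}
In both cases $f$ is absolutely continuous and $f,f'\in L^1$, so $q$ and $xq$ are the inverse transforms of $f$ and $-if'$. By Fubini's theorem, $\check U*q$ is the inverse transform of $Uf$ whenever $U\in L^1$.

(i) We have $\beta\le C\int_{T_n}^\infty f\le Cn^{-1/2}$ and $\int(u_0^2+u_1^2)\le CT_n$. Since $p\le\|q\|_\infty$, Lemma \ref{lem:ratio} gives the first bound.

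For the second, put $v=u_1-\mu u_0$. By Parseval's identity, $\int v^2\le(b^2+\mu^2)T_n/\pi$. Bounded variation gives $|v(x)|\le C\min(T_n,1/|x|)$. Under A1 the density $q$ is Lipschitz, so $p(x)\le p(0)+C\min(|x|,1)$. As $S(0)=\mu p(0)$, we obtain
\[
n\,\EE(\hat S-\mu\hat p)^2\le p(0)(b^2+\mu^2)T_n/\pi+O(\log T_n).
\]
On the event $|\hat p-p(0)|\le1/L$ one has $|\hat t(0)-t(0)|=|\hat S-\mu\hat p|/\hat p$. By Hoeffding's inequality its complement has probability at most $2\exp(-cn/L^4)$, and $|\hat t(0)-t(0)|\le CL$ always. This proves (i).

(ii) Let $\tilde m$ be the odd function with $\tilde m(T-r)=M(r)$ and $\tilde m(T+r)=-M(r)$ for $0<r<T$, and $\tilde m=0$ beyond $2T$. The inverse transform of $i\tilde m$ is the kernel $u_1$ in \eqref{uA2}. Since $u_0*q=q$,
\[
\beta\le\frac1\pi\int_0^T|\tilde m-m|f\le\frac1\pi\int_{T-r_n}^T|f'|=\frac1{\pi\sqrt n}.
\]
Extend $M$ by zero beyond $T$. It is nonnegative and nonincreasing, and $rM(r)\le\lambda_n$. For $x>0$, the integrals of $M(r)\sin rx$ over successive half-periods alternate in sign and decrease in modulus. Hence
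\[
0\le\int_0^\infty M(r)\sin rx\,dr\le\int_0^{\pi/x}M(r)\,rx\,dr\le\pi\lambda_n .
\]
Thus $\|u_1\|_\infty\le2\lambda_n$, and Lemma \ref{lem:ratio} applies. \hfill$\Box$

\subsection{Auxiliary statements for the lower bounds}

If $\EE|Z|=\infty$, then $k_n=0$ and Theorem \ref{th:lower} is trivial. From now on $\EE|Z|<\infty$, so $f'$ is bounded and continuous. Put
\[
V=n\Delta_n,\qquad \phi=|f|^2 .
\]
A \emph{test function} is a real Lipschitz function on $\mathbb R$ with compact support in $[0,\infty)$.

Let $\|v\|_W=\sum_{j\in\mathbb Z}\|v\|_{L^2[j,j+1]}$, so that $\|v\|_1\le\|v\|_W$. The Cauchy--Schwarz inequality with weights $1+\delta^2j^2$ and Parseval's identity give
\begin{equation}\label{W}
\|\check F\|_W^2\le C\bigl(\delta^{-1}\|F\|_2^2+\delta\|F'\|_2^2\bigr),\qquad 0<\delta\le1 .
\end{equation}
For every $v\ne0$ with $\|v\|_W<\infty$ there is a prior $H$ such that
\begin{equation}\label{H}
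\int\frac{|v|^2}{q*H}\le C\|v\|_W^2 .
\end{equation}
Indeed, choose $A$ with $\PP(|Z|\le A)\ge1/2$. Let $H$ be the mixture of the uniform distributions on $[j-A,j+1+A]$ with weights $\pi_j=\|v\|_{L^2[j,j+1]}/\|v\|_W$. Then $q*H\ge\pi_j/(4A+2)$ on $[j,j+1]$.

The first lemma reduces the problem to a one-dimensional subfamily, a standard device (see Donoho and Liu (1991)).

\begin{lemma}\label{lem:vt}
Let $G$ be a prior and $0<\eta<1/2$, and suppose that $(1-2\eta)G+2\eta H'\in\GG_\varepsilon$ for every prior $H'$. Let $F\ne0$ be a test function on whose support $f\ne0$, and let $h$ be the inverse transform of $F/f$. For a prior $H$, let $p_*$ and $\mu_*$ correspond to
\[
G_*=(1-2\eta)G+\eta H+\eta\,\|h\|_1^{-1}|h(\theta)|\,d\theta .
\]
Then, for some complex $\zeta$ with $|\zeta|=1$,
\begin{equation}\label{vt}
V\ge\frac{1-\eta}{(1+\eta)^4}\cdot
\frac{\bigl|\int F\,(\mu_*+if'/f)\bigr|^2}
{4\pi^2p_*^2(0)\Bigl[\int(\mathrm{Re}\,\zeta\check F)^2/p_*+\pi^2\eta^{-4}\|h\|_1^2/n\Bigr]} .
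\end{equation}
\end{lemma}

\noindent{\bf Proof.}
By \eqref{W}, $h$ is integrable, and $\int h=F(0)=0$. Also $q*h=\check F$, and $(xq)*h$ is the inverse transform of $-iFf'/f$. Put $D=\int F(\mu_*+if'/f)$ and choose $\zeta$ so that $\zeta D=|D|$.

For $|a|\le a_0=\eta^2/\|h\|_1$, the measure $G_a=G_*+a\,\mathrm{Re}(\zeta h)\,d\theta$ belongs to $\GG_\varepsilon$. Its marginal density $p_a=p_*+a\,\mathrm{Re}\,\zeta\check F$ satisfies $|p_a-p_*|\le\eta p_*$. The Fisher information and the Bayes estimator therefore satisfy
\[
I(a)\le\frac1{1-\eta}\int\frac{(\mathrm{Re}\,\zeta\check F)^2}{p_*},\qquad
\frac{d}{da}t_a(0)=\frac{p_*(0)|D|}{2\pi p_a^2(0)}\ge\frac{|D|}{2\pi(1+\eta)^2p_*(0)} .
\]
The van Trees inequality (Gill and Levit (1995)), with the density $a_0^{-1}\cos^2(\pi a/2a_0)$ for $a$, bounds the maximal risk below by
\[
\Bigl(\inf_a\frac{d}{da}t_a(0)\Bigr)^2\Big/\Bigl(n\sup_aI(a)+\pi^2/a_0^2\Bigr).
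\]
This gives \eqref{vt}. \hfill$\Box$

\medskip
On test functions, introduce the norm
\[
[F]=\|\check F\|_W+n^{-1/4}\bigl(\|F\|_2+\|F'\|_2\bigr).
\]
By \eqref{W},
\begin{equation}\label{scale}
[F]^2\le C\bigl(\delta^{-1}\|F\|_2^2+\delta\|F'\|_2^2\bigr),\qquad n^{-1/2}\le\delta\le1 .
\end{equation}

\begin{lemma}\label{lem:test}
If $\phi\ge n^{-1/4}$ on the support of a test function $F$, then
\begin{equation}\label{test}
\Bigl|\int F\Bigr|+\Bigl|\int F(\log\phi)'\Bigr|\le C\sqrt V\,[F],
\end{equation}
where $C$ does not depend on $F$. In particular, $V\ge c$.
\end{lemma}

\noindent{\bf Proof.}
Let $\mu_0$ correspond to $G_0$, and choose $z\ne\mu_0$ with $q(z)>0$. Let $G_1$ be the mixture of $G_0$ and the point mass at $-z$, with weights $1-\varepsilon/2$ and $\varepsilon/2$. Then $\mu_1\ne\mu_0$.

Apply Lemma \ref{lem:vt} with $G=G_0$ and with $G=G_1$, taking $H$ from \eqref{H} with $v=\check F$. Since $q$ and $xq$ are bounded, we can fix $\eta\le\varepsilon/4$, independently of $F$, so that the two values of $\mu_*$ differ by at least $|\mu_1-\mu_0|/2$. Applying \eqref{W} to $F/f$ with $\delta=1$ gives $\|h\|_1\le Cn^{1/4}(\|F\|_2+\|F'\|_2)$. Hence, for both values of $\mu_*$,
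\[
\Bigl|\int F(\mu_*+if'/f)\Bigr|\le C\sqrt V\,[F].
\]
The imaginary part of this integral is $\frac12\int F(\log\phi)'$, and subtracting the two integrals bounds $\int F$. Finally, a fixed nonzero $F\ge0$ supported near the origin gives $V\ge c$. \hfill$\Box$

\medskip
Let $E\subset(0,\infty)$ be a union of $N$ disjoint bounded open intervals, and put
\[
F_{E,\delta}(\omega)=\min\{1,\ \mathrm{dist}(\omega,E^c)/\delta\}.
\]
If $\delta\le\delta'\le2\delta$, the difference $F_{E,\delta}-F_{E,\delta'}$ is bounded by 1, has slope at most $1/\delta$, and vanishes outside a set of measure $4N\delta$. Using \eqref{scale} and summing over dyadic scales, we obtain
\begin{equation}\label{trap}
[F_{E,1}]\le C\sqrt{|E|},\qquad
[F_{E,\delta}-F_{E,1}]\le C\sqrt N\log(2/\delta),\quad n^{-1/2}\le\delta\le1 .
\end{equation}

The open set $\{\omega>0:\phi(\omega)>n^{-1/4}\}$ is bounded, by the Riemann--Lebesgue lemma. Call a component of it \emph{principal} if it contains a point where $\phi\ge n^{-1/8}$. Since $\phi$ is Lipschitz, there are finitely many of these.

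\begin{lemma}\label{lem:count}
Let $N$ be the number of principal components and $E$ their union. Then $N+|E|\le CV$.
\end{lemma}

\noindent{\bf Proof.}
By \eqref{test} and \eqref{trap}, $|E|-2N\le\int F_{E,1}\le C\sqrt{V|E|}$. Hence $|E|\le C(V+N)$.

In each principal component, take the open interval from a point where $\phi\ge n^{-1/8}$ to the right endpoint, where $\phi=n^{-1/4}$. Let $E'$ be the union of these intervals, and let $\delta=n^{-1/2}$. On $E$ we have $|(\log\phi)'|\le Cn^{1/4}$, so $\log\phi$ changes by $o(1)$ over a distance $2\delta$. Each interval therefore contributes at most $-L/9$ to $\int F_{E',\delta}(\log\phi)'$. By \eqref{test} and \eqref{trap},
\[
NL\le C\sqrt V\bigl(\sqrt{V+N}+\sqrt N\,L\bigr),
\]
which implies $N\le CV$. \hfill$\Box$

\begin{lemma}\label{lem:sym}
Let $k\ge2$, $\EE|Z|^k\le n$, $\rho=n^{-2/k}$ and $w=-\log(\phi+n^{-1/4})$. For any $\omega$, the Taylor polynomial $P$ of order $k-1$ of $\phi(\omega+\cdot)$ satisfies
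\begin{equation}\label{taylor}
|\phi(\omega+\tau)-P(\tau)|\le2n^{-1}|\tau|/\rho,\qquad|\tau|\le\rho .
\end{equation}
Moreover,
\begin{equation}\label{sym}
\int_0^\rho|w(\omega+\tau)-w(\omega-\tau)|\,\frac{d\tau}\tau\le2+\frac{\pi^2k}2 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
The function $\phi$ is the characteristic function of $Z_1-Z_2$, so $|\phi^{(k)}|\le2^kn$. As $2^k/k!\le2$ and $\rho^k=n^{-2}$, this gives \eqref{taylor}.

It follows that $Q=P+n^{-1/4}$ is positive on $[-\rho,\rho]$, and that $|w(\omega+\tau)+\log Q(\tau)|\le|\tau|/\rho$ there. This error contributes at most 2 to \eqref{sym}. Each complex root $z$ of $Q$ is nonzero and contributes at most
\[
\int_0^\infty\Bigl|\log\frac{|\tau+z|}{|\tau-z|}\Bigr|\frac{d\tau}\tau
\le\int_0^\infty\log\frac{\tau+|z|}{\bigl|\tau-|z|\bigr|}\,\frac{d\tau}\tau=\frac{\pi^2}2 .
\]
There are fewer than $k$ roots. \hfill$\Box$

\medskip
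We shall also use two classical facts (see Borwein and Erd\'elyi (1995)). If $P$ has degree at most $k$ and $|P|\le1$ on $[-1,1]$, then $|P(x)|\le(2|x|)^k$ for $|x|\ge1$ (Chebyshev), and $|P'|\le k^2$ on $[-1,1]$ (Markov).

\subsection{Lower bounds}

{\bf Proof of Theorem \ref{th:lower}.}
Write $k=k_n$. Since $V\ge c$ and $k^2\le L$, we may assume that $k\ge5$ and $V\le L$. Let $N$ and $E$ be as in Lemma \ref{lem:count}, and $\rho$ and $w$ as in Lemma \ref{lem:sym}. Put
\[
s=8\rho\,n^{-1/(16k)},\qquad \nu=\lfloor L/(32k)\rfloor,\qquad r=se^\nu .
\]
Because $5\le k\le\sqrt L$, we have
\begin{equation}\label{params}
n^{-1/2}\le s\le r,\qquad \rho/r\ge\tfrac18e^{\sqrt L/32},\qquad \rho\to0,\qquad \log(2/r)\le CL/k .
\end{equation}

\emph{Step 1: the gaps are short.}
Let $I_j=[j\rho,(j+1)\rho]$, and let $J$ be the first index $j\ge0$ for which $\phi\le n^{-1/32}$ on all of $I_j$. Since $\phi\ge1/2$ on $I_0$, we have $J\ge1$. Put $\Omega=(J+1)\rho$.

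Suppose that $\phi\le n^{-1/8}$ on an interval of length $s$ in $[0,\Omega]$. This interval lies in $I_{j-1}\cup I_j$ for some $1\le j\le J$. By \eqref{taylor} at the point $j\rho$ and Chebyshev's inequality, on this union
\[
\phi\le2n^{-1/8}(8\rho/s)^k+2/n=2n^{-1/16}+2/n<n^{-1/32}.
\]
This contradicts the minimality of $J$.

The set $(0,\Omega]\setminus E$ consists of at most $N$ closed intervals, possibly degenerate, which we call gaps. On them $\phi<n^{-1/8}$, so each is shorter than $s$. In particular, $\Omega\le|E|+Ns\le CV$.

\emph{Step 2: a test function that avoids the gaps.}
Select one point in each gap. Since $N\le CL$, \eqref{params} allows us to choose $\bar\omega$ so that $[\bar\omega-2r,\bar\omega+2r]$ lies in $I_J$ and contains no selected point. Let $\Gamma=\{\omega_1<\omega_2<\cdots\}$ be the set of selected points below $\bar\omega$. Then $\Gamma\subset(\rho,\bar\omega-2r)$. With $\Gamma_\tau$ denoting the open $\tau$-neighborhood of $\Gamma$, define
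\[
F_0=F_{(0,\bar\omega),\,r},\qquad
\psi=\frac1\nu\int_s^r\II_{\Gamma_\tau}\,\frac{d\tau}\tau,\qquad F=F_0-\psi .
\]
The function $\psi$ is the usual logarithmic cut-off of potential theory. It equals 1 on every gap that meets $(0,\bar\omega)$, and it is supported where $F_0=1$. So $F$ is supported in the closure of $E$, and Lemma \ref{lem:test} applies to it.

Write $\psi$ as the average of the $\nu$ functions $\int_\delta^{e\delta}\II_{\Gamma_\tau}\,d\tau/\tau$, where $\delta=se^j$ and $0\le j<\nu$. Each is bounded by 1, has slope at most $1/\delta$, and vanishes outside a set of measure $2eN\delta$. By \eqref{scale}, $[\psi]\le C\sqrt N$. Together with \eqref{trap} and \eqref{params}, this gives $[F]\le C(\sqrt V+L/k)$.

On the support of $F$ we have $|w+\log\phi|\le\log2$, and $\int|F'|\le2N+2$. Integration by parts and \eqref{test} now yield
\begin{equation}\label{step2}
\Bigl|\int Fw'\Bigr|\le\Bigl|\int F(\log\phi)'\Bigr|+2N+2\le CV+C\sqrt V\,L/k .
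\end{equation}

\emph{Step 3: little is lost in the gaps.}
Let $B_j=(\omega_j-\tau,\omega_j+\tau)$. The indices $j$ for which a given point belongs to $B_j$ are consecutive, so
\[
\II_{\Gamma_\tau}=\sum_j\II_{B_j}-\sum_j\II_{B_j\cap B_{j+1}} .
\]
If $B_j\cap B_{j+1}$ is nonempty, it has center $(\omega_j+\omega_{j+1})/2$ and radius $\tau'=\tau-(\omega_{j+1}-\omega_j)/2$, and $d\tau/\tau\le d\tau'/\tau'$. Integrate $w'$ over each of these intervals, of which there are at most $2N$, and apply \eqref{sym} at its center. This gives
\begin{equation}\label{step3}
\Bigl|\int\psi w'\Bigr|\le\frac{2N}\nu\Bigl(2+\frac{\pi^2k}2\Bigr)\le CN\frac{k^2}L\le CV .
\end{equation}

\emph{Step 4: conclusion.}
The integral $\int F_0w'$ equals the mean of $w$ over $[\bar\omega-r,\bar\omega]\subset I_J$ minus its mean over $[0,r]\subset I_0$. It is therefore at least $L/32-2\log2$. Since $F_0=F+\psi$, inequalities \eqref{step2} and \eqref{step3} give
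\[
L\le CV+C\sqrt V\,L/k .
\]
Hence $V\ge c\min(L,k^2)=ck^2$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:rates}.}
(i) For $q\in\QQ_\gamma$ and $k\ge1$,
\[
\EE|Z|^k=k\int e^{kx}\,\PP(|Z|>e^x)\,dx\le\exp\bigl(Ck^{\gamma/(\gamma-1)}\bigr).
\]
Thus $k_n\ge cL^{\min(1/2,\,1-1/\gamma)}$, and Theorem \ref{th:lower} gives the lower bound. It is attained in Example \ref{ex:inter} for $\gamma\le2$ and in Example \ref{ex:sech} for $\gamma\ge2$.

(ii) If all moments are finite, then $k_n\to\infty$. The second claim follows from Example \ref{ex:poly} and the bound $V\ge c$.

(iii) Sufficiency is Theorem \ref{th:upper}(ii). Conversely, let $V$ be bounded. Each interval $(0,T')$ with $T'<T$ lies in a principal component for large $n$, so $T<\infty$ by Lemma \ref{lem:count}. Fix $r\le\min(1,T)$, and let $F$ be the symmetric tent of height 1 on $(T-r,T-r/2)$. For large $n$, \eqref{scale} with $\delta=r$ and \eqref{test} give
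\[
\tfrac12\,r\,m(T-r)\le\Bigl|\int F(\log\phi)'\Bigr|\le C,
\]
with $C$ independent of $r$. Larger values of $r$ are covered by monotonicity of $m$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:const}.}
We may assume that $\mu_0\ne0$. Fix a small $\eta\in(0,\varepsilon/2)$. By the moment condition there are integers $k\le L$ with $k/\sqrt L\to\infty$ and $\EE|Z|^k\le n$. Put $\rho=n^{-2/k}$ and $\delta=\rho/(3k^2)$. Then $\delta\to0$ and $\log(1/\delta)=o(\sqrt L)$.

Let $\Omega_1$ be the first positive point where $f=n^{-(1-\eta)/2}$. For $0\le\omega\le\Omega_1$, monotonicity and \eqref{taylor} give $|P|\le3\phi(\omega)$ on $[0,\rho]$. By Markov's inequality, $|\phi'(\omega)|\le6k^2\phi(\omega)/\rho$, that is,
\begin{equation}\label{logder}
|f'/f|\le1/\delta\quad\text{on }[0,\Omega_1].
\end{equation}

Put $\Omega=\min(\Omega_1,L^2)$ and $F=F_{(0,\Omega),\delta}$. Since $p_0$ is continuous, there is $\tau>0$ such that $p_0\ge(1-\eta)p_0(0)$ on $[-\tau,\tau]$. Apply Lemma \ref{lem:vt} with $G=G_0$, taking $H$ from \eqref{H} with $v=\check F\,\II(|x|>\tau)$. Uniformly in $n$, we have $p_*(0)=p_0(0)+O(\eta)$ and $\mu_*=\mu_0+O(\eta)$.

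Consider the numerator of \eqref{vt}. We have $\int F=\Omega-\delta$ and, by \eqref{logder}, $-\int Ff'/f\ge-\log f(\Omega)-2$. Since $f$ is real,
\[
\Bigl|\int F(\mu_*+if'/f)\Bigr|^2=\mu_*^2\Bigl(\int F\Bigr)^2+\Bigl(\int Ff'/f\Bigr)^2\ge(1-C\eta)\bigl(\mu_0^2\Omega^2+L^2/4\bigr).
\]
When $\Omega=L^2$, this holds because $L^2$ is negligible in comparison with $\mu_0^2\Omega^2$.

Now consider the denominator. By \eqref{W} and \eqref{logder}, $\|h\|_1^2/n\le C\Omega\delta^{-2}n^{-\eta}\to0$. Since $F$ is supported in $[0,\infty)$, we have $\int\check F^2=0$, so
\[
\int(\mathrm{Re}\,\zeta\check F)^2=\tfrac12\|\check F\|_2^2\le\Omega/(4\pi).
\]
The derivative of $F_{(0,\Omega),1}$ has total variation 4, so the inverse transform of $F_{(0,\Omega),1}$ is at most $1/x^2$ in modulus. With \eqref{trap}, this gives $\|v\|_W\le C_\tau+C\log(2/\delta)=o(\sqrt L)$. Using $p_*\ge(1-2\eta)p_0$ on $[-\tau,\tau]$ and $p_*\ge\eta\,q*H$ elsewhere, we obtain
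\[
\int\frac{(\mathrm{Re}\,\zeta\check F)^2}{p_*}\le\frac{(1+C\eta)\,\Omega}{4\pi p_0(0)}+o(L).
\]
Therefore \eqref{vt} yields
\[
V\ge\frac{1-C\eta}{\pi p_0(0)}\cdot\frac{\mu_0^2\Omega^2+L^2/4}{\Omega+o(L)} .
\]
The quantity $\mu_0^2\Omega^2+L^2/4$ is at least $|\mu_0|L\Omega$ and at least $L^2/4$. So the last fraction is at least $(1-o(1))|\mu_0|L$. Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{const}. \hfill$\Box$

\end{document}
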